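# Near-Optimal Generalization to Unseen Users for Prototype Reward Models, With or Without Shared Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAL reward model of Chen et al. (2025) describes each user as a mixture of $K$ prototypes in $\mathbb R^D$, and adapts to a newcomer by fitting only the mixture weights. With $N$ training users and $m$ comparisons each, its guarantee for unseen users is of order $\sqrt{(D^2+DK^2)/N}+\sqrt{K/m}$. We prove that the same estimator, under the same assumptions, attains

$$\sqrt{\frac{D^2+KD}{Nm}}+\sqrt{\frac{\log K}{m}}+\tilde O\Big(\sqrt{\frac KN}\Big),$$

and that all three terms are necessary. For convex losses we go further. A new training rule handles users whose item distributions **do not overlap at all**, and competes with models having **any number of prototypes**. Its last term is $O(\sqrt{\kappa/N})$, with no logarithm, where the effective number of prototypes $\kappa\le K$ can stay bounded as $K\to\infty$. Its few-shot term is $\sqrt{\log N/m}$.

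## 1 Introduction

A personalized reward model is trained on a panel of annotators and then used by people outside that panel. Recruiting an annotator costs much more than asking one more question, so the number of users and the number of comparisons are different resources. The main guarantee for PAL (Chen et al., 2025, Theorem 2) charges all shared parameters to the number of users. It becomes informative only when $N\gg D^2+DK^2$, however many comparisons each user answers. It also assumes that everyone compares items from the same distribution.

> **Goal:** Determine how many users, and how many comparisons, a frozen prototype model needs in order to serve people it has never seen.

**Our Contributions.**

1. In the setting of Chen et al., **a number of users nearly linear in $K$ suffices** for empirical risk minimization (Theorem 1).
2. For convex losses, such as the logistic and hinge losses, we **remove the common item distribution and the dependence on $K$** (Theorem 2). The few-shot step is unchanged.
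3. We prove **lower bounds** that match Theorem 1 up to a polylogarithmic factor in one term. In high dimension they also show that the user term of Theorem 2 is optimal (Theorem 3).

None of the results assumes a well-specified model or a diverse user population.

**Background.** In the ideal point model, a user prefers the item closer to their ideal point in a shared Mahalanobis metric. After the reparameterization of Canal et al. (2022), the score of a pair $x=(x_l,x_r)$ is

$$s_{M,v}(x)=x_l^\top Mx_l-x_r^\top Mx_r+(x_l-x_r)^\top v .$$

PAL sets $v=Qw$, where the columns $q_k$ of $Q$ are the prototypes and $w$ lies in the simplex $\Delta^{K-1}$.

## 2 Reward Modeling with Prototypes

Let $\mathcal M=\{M\succeq0:\|M\|_F\le\zeta_M\}$. Let $\mathcal Q_K$ be the set of $D\times K$ matrices with columns of norm at most $\zeta_v$. A user $u\sim\eta$ has a distribution over pairs $x$ and answers $y\in\{\pm1\}$. For an $L$-Lipschitz loss $\ell$, the user's risk is $R_u(M,v)=\mathbb E[\ell(y\,s_{M,v}(x))\mid u]$. Its empirical version on a sample $S$ is $\widehat R_S$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

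### 2.1 Learning from Seen Users

We draw $u_1,\dots,u_N$ independently from $\eta$. User $u_i$ supplies a sample $S_i$ of $m$ independent comparisons. The empirical risk minimizer $(\widehat M,\widehat Q)$ minimizes $\sum_i\min_w\widehat R_{S_i}(M,Qw)$ over $\mathcal M\times\mathcal Q_K$.

### 2.2 Generalization to Unseen Users

A new user supplies a sample $S$ of size $m$. The model stays frozen, and the user receives $\tilde w_S\in\arg\min_w\widehat R_S(M,Qw)$, with ties broken by a fixed rule. Define

$$L^{\rm unseen}(M,Q)=\mathbb E_{u,S}\,R_u(M,Q\tilde w_S),\qquad V_{M,Q}(u)=\min_wR_u(M,Qw),$$

$$\mathrm{OPT}_K=\min_{\mathcal M\times\mathcal Q_K}\mathbb E_uV_{M,Q}(u).$$

The benchmark $\mathrm{OPT}_K$ knows each user's best weights, so it is at most the unseen-user risk of every $K$-prototype model.

We say that *items are uniform* if, for every user, $x_l$ and $x_r$ are independent and uniform on $\mathbb S^{D-1}$. The law of $y$ given $x$ remains arbitrary. In this case, with $M_0$ the traceless part of $M$,

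$$\|s_{M,0}\|_{L^2}^2=\frac{4\|M_0\|_F^2}{D(D+2)},\qquad \|s_{0,v}\|_{L^2}^2=\frac{2\|v\|^2}{D}.\tag{1}$$

## 3 Sample Complexity for Unseen Users

### 3.1 Theoretical Guarantees

For uniform items, a loss with values in $[0,1]$, and $K<\min(N,D)$, Chen et al. bound the excess risk of $(\widehat M,\widehat Q)$, with probability $1-\delta$, by

$$18L\sqrt{\frac{\zeta_M^2+K^2\zeta_v^2}{N}}+3L\sqrt{\frac{K\zeta_v^2}{Dm}}+\sqrt{\frac{8\log(4/\delta)}N}.\tag{2}$$

**Generalization with shared items.** Our first result concerns the same estimator. The proofs are in the appendices.

**Theorem 1 (Shared items).** *Let items be uniform and let $\ell:\mathbb R\to[0,1]$ be $L$-Lipschitz. Put $\Lambda=\log(2\min\{N,KD\})$. With probability at least $1-\delta$,*

$$L^{\rm unseen}(\widehat M,\widehat Q)-\mathrm{OPT}_K\le CL\left[\sqrt{\frac{\zeta_M^2+K\zeta_v^2}{Nm}}+\zeta_v\sqrt{\frac{\log K}{Dm}}+\Big(\frac{\zeta_M}D+\frac{\zeta_v}{\sqrt D}\Big)\Lambda^3\sqrt{\frac KN}\right]+\sqrt{\frac{8\log(1/\delta)}N}.$$

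For $K<D$ we have $\Lambda^3\le C\sqrt D$, so this bound never exceeds a constant multiple of (2). In the normalization of Chen et al., $\zeta_M=D$ and $\zeta_v=\sqrt D$, it is the rate in the abstract. The shared parameters are now paid for by all $Nm$ comparisons.

**Generalization without shared items.** People write their own prompts, and so they compare different items. We now let each user have their own distribution of pairs in the unit ball. We ask only that, for every $u$, every symmetric $M$ and every $v$,

$$\mathbb E[\,|s_{M,0}(x)|\mid u]\le\nu_M\|M\|_F,\qquad \mathbb E[\cosh s_{0,v}(x)\mid u]\le e^{\nu_v^2\|v\|^2/2}.\tag{3}$$

Uniform items satisfy (3) with $\nu_M=2/D$ and $\nu_v^2=2/D$. The same constants work after each user's items are multiplied by a personal matrix of operator norm at most one. The item distributions can then be mutually singular.

For an assignment of weights $u\mapsto w(u)\in\Delta^{K-1}$, define the *effective number of prototypes*

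$$\kappa(w)=\Big(\sum_{k=1}^K\int_0^1\sqrt{\Pr_u\big(w_k(u)>t\big)}\,dt\Big)^2 .$$

Jensen's inequality gives $\kappa\le(\sum_k\sqrt{\mathbb Ew_k})^2\le K$.

**Theorem 2 (User-specific items).** *Let $N\ge2$, let $\ell:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz, and assume (3). Algorithm 1 in Appendix B returns $\widetilde M\in\mathcal M$ and $\widetilde Q\in\mathcal Q_{K'}$ with $K'\le CN^4$. For every $K$, every $(M,Q)\in\mathcal M\times\mathcal Q_K$ and every measurable assignment $w$, with $\kappa=\kappa(w)$,*

$$\mathbb E\,L^{\rm unseen}(\widetilde M,\widetilde Q)-\mathbb E_uR_u(M,Qw(u))\le CL\left[\sqrt{\frac{\zeta_M^2+\kappa\zeta_v^2}{Nm}}+\nu_v\zeta_v\sqrt{\frac{\log N}m}+\sqrt{\frac{\nu_M^2\zeta_M^2+\kappa\nu_v^2\zeta_v^2}{N}}\right].$$

The algorithm is told neither $K$ nor $\kappa$. Two examples show how much smaller $\kappa$ can be.

- If the weights are uniform on the simplex, each integral equals $2/(K+1)$, so $\kappa<4$.
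- If users form groups with population shares $p_k$, then $\kappa=(\sum_k\sqrt{p_k})^2$. This is bounded independently of $K$ for a long tail such as $p_k\propto k^{-3}$.

### 3.2 Lower Bounds

A *learner with $K'$ prototypes* maps the training data to an element of $\mathcal M\times\mathcal Q_{K'}$. It may then choose the new user's weights by any rule that uses the training data and $S$. It may be randomized.

**Theorem 3 (Lower bounds).** *There is an absolute constant $\rho\in(0,1)$ with the following property. Let items be uniform, let $2\le K<\min(N,D)$, and suppose that $a=L\zeta_M/D$ and $b=L\zeta_v/\sqrt D$ are at most $1$. Let $\ell(t)=\frac12(1-\psi(\rho Lt))$, where $\psi$ is either $\tanh$ (a bounded loss) or the identity (a convex loss). For every learner with $K'$ prototypes, the supremum over $\eta$ of its expected excess risk over $\mathrm{OPT}_K$ is at least:*

1. *$c\,a\min\{1,\frac{D}{\sqrt{Nm}}\}+c\,b\min\Big\{1,\sqrt{\frac{KD}{Nm}}+\sqrt{\frac{\log K}m}\Big\}$, for every $K'$;*
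2. *$c\,b\sqrt{K/N}$, if $K'=K$;*
3. *$c\,b\sqrt{K/N}$, if $\psi$ is the identity and $D\ge C(N/K)\log(2K')$.*

The table lists the conditions for a small excess risk $\varepsilon$, up to constants, when $\zeta_M=D$, $\zeta_v=\sqrt D$, $L=1$, and $\nu_M,\nu_v$ have their values for uniform items.

| | Users $N$ | Comparisons per user $m$ | Total $Nm$ |
|---|---|---|---|
| Chen et al., sufficient | $(D^2+DK^2)/\varepsilon^2$ | $K/\varepsilon^2$ | their product |
| Theorem 1, sufficient | $K\Lambda^6/\varepsilon^2$ | $\log K/\varepsilon^2$ | $(D^2+KD)/\varepsilon^2$ |
| Theorem 2, sufficient | $\kappa/\varepsilon^2$ | $\log N/\varepsilon^2$ | $(D^2+\kappa D)/\varepsilon^2$ |
| Theorem 3, necessary for $K'=K$ | $K/\varepsilon^2$ | $\log K/\varepsilon^2$ | $(D^2+KD)/\varepsilon^2$ |

## 4 Related Work

Bound (2) adapts the analysis of Maurer et al. (2016). The closest earlier result is that of Maurer et al. (2013), for dictionaries with $\ell_1$-bounded codes. They already obtain the $\log K$ dependence per task and the pooled rate for *seen* tasks. Lemmas A.1 and A.2 are versions of those bounds, and we do not claim them as new. Their term for unseen tasks is $K\sqrt{D/N}$ in the normalization above. They conjecture that $K$ can be replaced by $\sqrt K$, which would still require $KD$ users. The bounds of Alquier et al. (2017) and Barreto et al. (2025) also charge the size of the shared class to the number of tasks.

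Du et al. (2021) and Tripuraneni et al. (2020) pool all samples, but assume a well-specified model and diverse tasks. Kang (2026) studies user diversity in a well-specified model of personalized alignment. Retraining on all the data for each newcomer reduces the problem to seen users (see Aliakbarpour et al., 2024), but gives up the frozen model. Denevi et al. (2019) and Khodak et al. (2019) use online gradient methods to learn a shared center. For $K$-means, dimension-free rates near $\sqrt{K/N}$ are known (Appert & Catoni, 2021).

Our proofs borrow several ideas.

- The entropy argument in Lemma A.4 comes from leakage simulation (Jetchev & Pietrzak, 2014; Vadhan & Zheng, 2013) and totally corrective boosting (Warmuth et al., 2006). Used at a single scale it would give $K^2$ users. We combine it with a multiscale form of Maurey's sampling (Pisier, 1981) to obtain $K$.
- Lemma B.1 combines experts indexed by update times (Ben-David et al., 2009) with iterative reweighting over $\varepsilon$-nets (Clarkson, 1995; Brönnimann & Goodrich, 1995).
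- The lower bounds use the information method of Russo & Zou (2016). Part 2 is inspired by Bartlett et al. (1998).

## 5 Conclusions

In the normalization of Chen et al., we have determined the minimax unseen-user rate of PAL up to the factor $\Lambda^3$ in one term. For convex losses, the guarantee extends to users with non-overlapping items and to arbitrarily many prototypes.

We do not know whether $\Lambda^3$ can be removed. Theorem 2 holds in expectation, has $\log N$ in place of $\log K$, and uses a training rule that takes exponential time. The lower bounds are worst-case statements for two particular losses, and leave room for faster rates in well-specified models with curved losses.

## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman (2024). Metalearning with very few samples per task. COLT.
- Alquier, Mai, Pontil (2017). Regret bounds for lifelong learning. AISTATS.
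- Appert, Catoni (2021). New bounds for k-means and information k-means. arXiv:2101.05728.
- Barreto et al. (2025). Capturing individual human preferences with reward features. arXiv:2503.17338.
- Bartlett, Linder, Lugosi (1998). The minimax distortion redundancy in empirical quantizer design. IEEE Trans. Inf. Theory.
- Ben-David, Pál, Shalev-Shwartz (2009). Agnostic online learning. COLT.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities.*
- Brönnimann, Goodrich (1995). Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom.
- Canal, Mason, Vinayak, Nowak (2022). One for all: simultaneous metric and preference learning over multiple users. NeurIPS.
- Chen, Chen, Rege, Wang, Vinayak (2025). PAL: sample-efficient personalized reward modeling for pluralistic alignment. ICLR.
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM.
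- Denevi, Ciliberto, Grazzi, Pontil (2019). Learning-to-learn stochastic gradient descent with biased regularization. ICML.
- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. ICLR.
- Haussler, Welzl (1987). ε-nets and simplex range queries. Discrete Comput. Geom.
- Jetchev, Pietrzak (2014). How to fake auxiliary input. TCC.
- Kang (2026). Personalized alignment revisited: the necessity and sufficiency of user diversity. arXiv:2605.09119.
- Khodak, Balcan, Talwalkar (2019). Provable guarantees for gradient-based meta-learning. ICML.
- Maurer, Pontil, Romera-Paredes (2013). Sparse coding for multitask and transfer learning. ICML.
- Maurer, Pontil, Romera-Paredes (2016). The benefit of multitask representation learning. JMLR.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle.
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. AISTATS.
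- Tripuraneni, Jordan, Jin (2020). On the theory of transfer learning: the importance of task diversity. NeurIPS.
- Vadhan, Zheng (2013). A uniform min-max theorem with applications in cryptography. CRYPTO.
- Wainwright (2019). *High-Dimensional Statistics.*
- Warmuth, Liao, Rätsch (2006). Totally corrective boosting algorithms that maximize the margin. ICML.

## Outline of the Appendices

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D states the standard tools. The $\sigma_i$ and $\sigma_{ij}$ are independent Rademacher signs.

## A Generalization with Shared Items

### A.1 Proof of Theorem 1

Let $(M^*,Q^*)$ attain $\mathrm{OPT}_K$, and let $w^*(u)$ attain $V_{M^*,Q^*}(u)$. Define

$$Z_1=\sup_{M,Q}\Big[\mathbb E_uV_{M,Q}(u)-\frac1N\sum_iV_{M,Q}(u_i)\Big],\qquad Z_2=\sup_{M,Q,(w_i)}\frac1N\sum_i(R_{u_i}-\widehat R_{S_i})(M,Qw_i),$$

$$Z_3=\frac1N\sum_i\widehat R_{S_i}(M^*,Q^*w^*(u_i))-\mathrm{OPT}_K .$$

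By the definition of the empirical risk minimizer,

$$\mathbb E_uV_{\widehat M,\widehat Q}(u)\le Z_1+Z_2+\frac1N\sum_i\min_w\widehat R_{S_i}(\widehat M,\widehat Qw)\le \mathrm{OPT}_K+Z_1+Z_2+Z_3 .$$

Since $\mathbb E_S\min_w\widehat R_S(M,Qw)\le V_{M,Q}(u)$, Lemma A.1 gives

$$L^{\rm unseen}(\widehat M,\widehat Q)\le\mathbb E_uV_{\widehat M,\widehat Q}(u)+4L\zeta_v\sqrt{\frac{\log K}{Dm}}.$$

Replacing one block $(u_i,S_i)$ changes $Z_1+Z_2+Z_3$ by at most $4/N$. By McDiarmid's inequality, with probability at least $1-\delta$ this sum exceeds its mean by at most $\sqrt{8\log(1/\delta)/N}$.

We have $\mathbb EZ_3=0$, and Lemma A.2 bounds $\mathbb EZ_2$. To bound $\mathbb EZ_1$, symmetrize and apply Lemma A.3 with

$$\phi_u(x,t)=\mathbb E[\ell(yt)\mid x,u]-\ell(0),\qquad f_k=s_{M,q_k}.$$

Because the weights sum to one, $\langle w,f\rangle=s_{M,Qw}$. By (1) we may take $B=2\zeta_M/D+\sqrt2\,\zeta_v/\sqrt D$. The maps $f$ lie in a linear space of dimension $p\le D^2+KD$, so $\log(2\min\{N,Kp\})\le C\Lambda$. Adding the bounds proves the theorem. ∎

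### A.2 Key Lemmas

**Lemma A.1.** *Assume (3), and fix $u$, $M$ and $Q\in\mathcal Q_{K'}$. For any $L$-Lipschitz loss,*

$$\mathbb E_S\sup_w(R_u-\widehat R_S)(M,Qw)\le2L\nu_v\zeta_v\sqrt{2\log K'/m}.$$

*Proof.* Symmetrization and contraction bound the left side by $2L\,\mathbb E\max_k\frac1m\sum_j\sigma_js_{0,q_k}(x_j)$. By (3), each of these $K'$ averages is sub-Gaussian with variance proxy $\nu_v^2\zeta_v^2/m$. ∎

**Lemma A.2.** *For uniform items,*

$$\mathbb EZ_2\le CL\Big[\sqrt{\frac{\zeta_M^2+K\zeta_v^2}{Nm}}+\zeta_v\sqrt{\frac{\log K}{Dm}}\Big].$$

*Proof.* Condition on the users, then symmetrize and contract. The resulting linear process separates into a metric part and a prototype part:

$$\mathbb EZ_2\le\frac{2L}{Nm}\Big(2\zeta_M\sqrt{Nm}+\zeta_v\,\mathbb E\Phi(h_1,\dots,h_N)\Big),\qquad \Phi(h)=\max_{I_1,\dots,I_K}\sum_k\Big\|\sum_{i\in I_k}h_i\Big\|.$$

The maximum is over the $K^N$ ordered partitions of $[N]$. Each $h_i=\sum_j\sigma_{ij}(x^{(i)}_{j,l}-x^{(i)}_{j,r})$ is a sum of $2m$ independent uniform unit vectors.

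A standard Gaussian vector $G$ satisfies $\mathbb E[G\mid G/\|G\|]=(\mathbb E\|G\|)\,G/\|G\|$, and $\mathbb E\|G\|\ge\sqrt{D/2}$. Since $\Phi$ is convex and positively homogeneous, Jensen's inequality gives $\mathbb E\Phi(h)\le2\sqrt{m/D}\;\mathbb E\Phi(G_1,\dots,G_N)$.

For a fixed partition, the sum of norms is $\sqrt N$-Lipschitz in $(G_i)$ and has mean at most $\sqrt{KND}$. Gaussian concentration yields $\mathbb E\Phi(G_1,\dots,G_N)\le\sqrt{KND}+N\sqrt{2\log K}$. ∎

For the next two lemmas, let $X$ have an arbitrary distribution. Let $\phi_u(x,\cdot)$ be $L$-Lipschitz with $\phi_u(x,0)=0$. Let $\mathcal F$ be any set of maps $f=(f_1,\dots,f_K)$ with $\max_k\|f_k\|_{L^2}\le B$, and put

$$V_f(u)=\min_{w\in\Delta^{K-1}}\mathbb E\,\phi_u\big(X,\langle w,f(X)\rangle\big).$$

**Lemma A.3.** *If $\mathcal F$ lies in a linear space of dimension $p\in[1,\infty]$, then for all $u_1,\dots,u_N$,*

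$$\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_iV_f(u_i)\le CLB\sqrt{K/N}\,\log^3(2\min\{N,Kp\}).$$

*Proof.* Rescale so that $L=B=1$. Then $|V_f|\le1$, so we may assume $K\le N$. Let $\mu_N$ be the empirical measure of the users.

Suppose $r\ge3$ functions $V_f$ are $\varepsilon$-separated in $L^2(\mu_N)$, where $\varepsilon\le1$. Each pair differs by more than $\varepsilon/2$ on a set of measure at least $3\varepsilon^2/16$. Draw $n=\lceil11\varepsilon^{-2}\log r\rceil$ users from $\mu_N$. By a union bound, with positive probability every pair differs by more than $\varepsilon/2$ at some drawn user. Lemma A.4, at radius $\varepsilon/4$, gives

$$\log r\le A\big(\log(24\varepsilon^{-2}\log r)+\log^3(2K)\big),\qquad A=CK\varepsilon^{-2}\log(2/\varepsilon).$$

Using $A\log t\le t/2+A\log(2A)$ with $t=\log r$, we conclude that the $L^2(\mu_N)$ entropy is at most $CK\varepsilon^{-2}\log^4(2K/\varepsilon)$.

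Dudley's bound with cutoff $\sqrt{K/N}$ proves the claim with $\log^3(2N)$. If $p<\infty$, the entropy is also at most $p\log(3/\varepsilon)$, because $|V_f-V_{f'}|\le\max_k\|f_k-f'_k\|_{L^2}$. Dudley's integral over $(0,1/p)$ is then at most $C$, and over $(1/p,1)$ it is at most $C\sqrt K\log^3(2Kp)$. ∎

**Lemma A.4.** *Let $L=B=1$ and $0<\varepsilon\le1$. For any users $u_1,\dots,u_n$, the vectors $(V_f(u_i))_{i\le n}$ have an $\ell_\infty$ cover of radius $\varepsilon$ whose log-cardinality is at most*

$$CK\varepsilon^{-2}\log(2/\varepsilon)\big(\log(2n)+\log^3(2K)\big).$$

*Proof.* **Step 1: randomized models.** Let $\Pi$ be the convex set of conditional laws $\pi(z\mid x)$ on the grid $(\frac\varepsilon2\mathbb Z)^K$ such that $\mathbb E_\pi Z_k^2\le1$ for all $k$. Here $\mathbb E_\pi$ averages over both $X$ and $Z$. Put $V_\pi(u)=\min_w\mathbb E_\pi\phi_u(X,\langle w,Z\rangle)$. Rounding $f$ toward zero gives some $\pi\in\Pi$ with $|V_f-V_\pi|\le\varepsilon/2$. It therefore suffices to cover the $V_\pi$ at radius $\varepsilon/2$.

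Let $H(\pi)$ be the conditional Shannon entropy of $Z$ given $X$. Gibbs' inequality, against the grid distribution proportional to $e^{-\|z\|_1}$, gives

$$0\le H(\pi)\le H_0:=K\big(1+\log(1+4/\varepsilon)\big).$$

For $\pi,\pi'\in\Pi$ with midpoint $\bar\pi$, write $\pi=(1+r)\bar\pi$ and $\pi'=(1-r)\bar\pi$, where $|r|\le1$. Then

$$\mathrm{JS}:=H(\bar\pi)-\tfrac12H(\pi)-\tfrac12H(\pi')=\tfrac12\mathbb E_{\bar\pi}\big[(1+r)\log(1+r)+(1-r)\log(1-r)\big]\ge\tfrac12\mathbb E_{\bar\pi}r^2 .$$

By Cauchy–Schwarz, every square-integrable $d(x,z)$ satisfies

$$(\mathbb E_\pi d-\mathbb E_{\pi'}d)^2=4(\mathbb E_{\bar\pi}[rd])^2\le8\,\mathrm{JS}\cdot\mathbb E_{\bar\pi}d^2.\tag{4}$$

**Step 2: tests at every scale.** For a multiset $A$ of indices from $[K]$, let $z_A$ be the average of the corresponding coordinates. Let $\mathcal D_0$ consist of the functions $\pm\phi_{u_i}(x,z_k)$. For $j\ge1$, let $\mathcal D_j$ consist of the functions

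$$\pm\big[\phi_{u_i}(x,z_A)-\mathbb E_{A'}\phi_{u_i}(x,z_{A'})\big],\qquad i\le n,\quad |A|=2^j,$$

where $A'$ is a uniformly random half of $A$. The variance formula for sampling without replacement gives $\mathbb E_{A'}(z_A-z_{A'})^2\le(2^j-1)^{-1}\,2^{-j}\sum_{k\in A}z_k^2$. Hence

$$\mathbb E_\pi d^2\le2^{1-j}\qquad(\pi\in\Pi,\ d\in\mathcal D_j,\ j\ge0).\tag{5}$$

Fix $w$, draw indices independently from $w$, and let $A_j$ hold the first $2^j$ of them. Given $A_j$, the multiset $A_{j-1}$ is a uniformly random half. Moreover $\mathbb E|Z_{A_j}-\langle w,Z\rangle|\le2^{-j/2}$. Telescoping therefore writes $\mathbb E_\pi\phi_{u_i}(X,\langle w,Z\rangle)$ as a sum over $j$ of convex combinations of the numbers $\mathbb E_\pi d$, $d\in\mathcal D_j$. The coefficients do not depend on $\pi$. It follows that

$$\max_i|V_\pi(u_i)-V_{\pi'}(u_i)|\le\sum_{j\ge0}\max_{d\in\mathcal D_j}(\mathbb E_\pi d-\mathbb E_{\pi'}d).\tag{6}$$

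Give each test at level $j$ the cost $c_j=\log\big(2^{j+3}n\binom{2^j+K-1}{2^j}\big)\ge1$. Then $\sum_j|\mathcal D_j|e^{-c_j}\le\frac12$. Consequently, at most $2e^T$ finite sequences of tests have total cost at most $T$.

The growth of the costs is offset by the decay in (5). The logarithm of the binomial coefficient is at most $2^j\log K$, and also at most $K\log(2^j+1)$. Using the first bound when $2^j\le K$ and the second otherwise,

$$\Sigma:=\sum_{j\ge0}\sqrt{c_j2^{-j}}\le C\big(\sqrt{\log(2n)}+\log^{3/2}(2K)\big).$$

Set $\varepsilon_j=\varepsilon\sqrt{c_j2^{-j}}/(2\Sigma)$ and $\lambda=\varepsilon^2/(64\Sigma^2)$. Then $\sum_j\varepsilon_j=\varepsilon/2$. By (4) and (5),

$$d\in\mathcal D_j,\quad\mathbb E_\pi d-\mathbb E_{\pi'}d\ge\varepsilon_j\quad\Longrightarrow\quad\mathrm{JS}\ge\lambda c_j.\tag{7}$$

**Step 3: encoding by cuts.** For a nonempty convex $\mathcal C\subseteq\Pi$, let $h(\mathcal C)=\sup_{\mathcal C}H$, and fix a center $\pi_{\mathcal C}\in\mathcal C$ with $H(\pi_{\mathcal C})\ge h(\mathcal C)-\lambda$. For $d\in\mathcal D_j$, define the convex set

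$$\mathcal C^d=\{\pi\in\mathcal C:\mathbb E_\pi d\ge\mathbb E_{\pi_{\mathcal C}}d+\varepsilon_j\}.$$

If $\pi\in\mathcal C^d$, the midpoint of $\pi$ and $\pi_{\mathcal C}$ lies in $\mathcal C$. By (7),

$$h(\mathcal C)\ge\tfrac12H(\pi)+\tfrac12(h(\mathcal C)-\lambda)+\lambda c_j .$$

Since $c_j\ge1$, a nonempty $\mathcal C^d$ satisfies $h(\mathcal C^d)\le h(\mathcal C)-\lambda c_j$.

To encode a given $\pi$, start from $\mathcal C=\Pi$. While $\pi\in\mathcal C^d$ for some test $d$, replace $\mathcal C$ by $\mathcal C^d$. The tests used have total cost at most $H_0/\lambda$, so the process stops. At that point (6) gives $\max_i|V_\pi(u_i)-V_{\pi_{\mathcal C}}(u_i)|\le\varepsilon/2$. The final center is determined by the sequence of tests. There are thus at most $2\exp(64H_0\Sigma^2/\varepsilon^2)$ final centers. ∎

## B Generalization without Shared Items

### B.1 Proof of Theorem 2

The algorithm uses the lists of Lemma B.1 below. Put $\Gamma_M=\nu_M+4/\sqrt m$, $\Gamma_v=\nu_v+4/\sqrt m$ and $\tau=\zeta_M/(L\Gamma_M\sqrt N)$.

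**Algorithm 1.** Start from $M_1=0$. For $i=1,\dots,N$:

1. Compute the list $\mathcal L_i$ from $e_1,\dots,e_{i-1}$, and let $Q_i$ have the columns $\zeta_vp$, $p\in\mathcal L_i$.
2. Run the few-shot step for $(M_i,Q_i)$ on $S_i$, obtaining $v_i=Q_i\tilde w_{S_i}$.
3. Choose a subgradient $(G_i,g_i)$ of $\widehat R_{S_i}$ at $(M_i,v_i)$ such that $\langle g_i,v-v_i\rangle\ge0$ for every $v$ in the convex hull of the columns of $Q_i$.
4. Set $e_i=-g_i/\|g_i\|$, or a fixed unit vector if $g_i=0$. Let $M_{i+1}$ be the Frobenius projection of $M_i-\tau G_i$ onto $\mathcal M$.

Return $(M_i,Q_i)$ for a uniformly random $i\in[N]$.

Step 3 is possible. Optimality of $v_i$ provides subgradients of $\ell$ at the $m$ sample points that produce such a $g_i$, and the same subgradients define $G_i$.

**Size of the gradients.** We have $\|g_i\|\le LY_i$, where $Y_i=\sup_{\|v\|\le1}\frac1m\sum_j|s_{0,v}(x^{(i)}_j)|$. Condition (3) implies $\mathbb E[s_{0,v}^2\mid u]\le\nu_v^2\|v\|^2$. Symmetrization and contraction then give $\mathbb E[Y_i\mid u_i]\le\Gamma_v$. One comparison changes $Y_i$ by at most $2/m$, so

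$$\Pr(Y_i>r\Gamma_v\mid u_i)\le e^{-8(r-1)^2}\qquad(r\ge1).\tag{8}$$

The same argument for the metric gives $\mathbb E\|G_i\|_F^2\le CL^2\Gamma_M^2$.

**Regret.** Fix the comparator $(M,Q,w)$, and put $a_i(q)=\langle e_i,q\rangle-\max_{p\in\mathcal L_i}\langle e_i,p\rangle$. By step 3, $\langle g_i,v_i\rangle=-\zeta_v\|g_i\|\max_{p\in\mathcal L_i}\langle e_i,p\rangle$. Joint convexity in $(M,v)$ gives

$$\widehat R_{S_i}(M_i,v_i)-\widehat R_{S_i}(M,Qw(u_i))\le\langle G_i,M_i-M\rangle+L\zeta_v\sum_kY_i\,w_k(u_i)\,a_i(q_k/\zeta_v)_+ .\tag{9}$$

For the first term, telescoping $\|M_i-M\|_F^2$ gives

$$\mathbb E\sum_i\langle G_i,M_i-M\rangle\le\frac{\zeta_M^2}{2\tau}+\frac\tau2\sum_i\mathbb E\|G_i\|_F^2\le CL\zeta_M\Gamma_M\sqrt N.$$

For the second, let $I_{k,r,t}=\{i:Y_i>r\Gamma_v,\ w_k(u_i)>t\}$. Then

$$Y_i\,w_k(u_i)\le\Gamma_v\sum_{r=0}^\infty\int_0^1\mathbf 1\{i\in I_{k,r,t}\}\,dt .$$

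Lemma B.1 holds for all index sets simultaneously. With Jensen's inequality and (8), it yields

$$\mathbb E\sum_{i,k}Y_iw_k(u_i)a_i(q_k/\zeta_v)_+\le4\Gamma_v\sum_{k,r}\int_0^1\sqrt{\mathbb E|I_{k,r,t}|}\,dt\le C\Gamma_v\sqrt{\kappa N}.$$

**From regret to risk.** The model $(M_i,Q_i)$ is independent of $(u_i,S_i)$, so user $i$ is an unseen user for it. By Lemma A.1 with $K'\le CN^4$,

$$\mathbb E\,L^{\rm unseen}(M_i,Q_i)=\mathbb ER_{u_i}(M_i,v_i)\le\mathbb E\widehat R_{S_i}(M_i,v_i)+CL\nu_v\zeta_v\sqrt{\log N/m}.$$

Also $\mathbb E\widehat R_{S_i}(M,Qw(u_i))=\mathbb E_uR_u(M,Qw(u))$. Averaging (9) over $i$ bounds the excess risk by

$$CL\Big[\frac{\zeta_M\Gamma_M+\zeta_v\Gamma_v\sqrt\kappa}{\sqrt N}+\nu_v\zeta_v\sqrt{\frac{\log N}m}\Big].$$

Substituting $\Gamma_M$ and $\Gamma_v$ proves the theorem. ∎

### B.2 Key Lemma

**Lemma B.1.** *Let $N\ge2$. There is a rule that maps unit vectors $e_1,\dots,e_{i-1}$ to a list $\mathcal L_i$ of at most $CN^4$ points in the unit ball, with the following property. For every sequence $e_1,\dots,e_N$, every $q$ in the unit ball and every $I\subseteq[N]$,*

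$$\sum_{i\in I}\Big(\langle e_i,q\rangle-\max_{p\in\mathcal L_i}\langle e_i,p\rangle\Big)_+\le4\sqrt{|I|}.$$

*Proof.* Let $T$ range over the powers of two in $[1,N]$. For each $J\subseteq[N]$ with $|J|\le T$, define an expert at scale $T$ as follows. It starts at $p_1=0$. If $i\in J$, then $p_{i+1}$ is the projection of $p_i+e_i/\sqrt T$ onto the unit ball. Otherwise $p_{i+1}=p_i$. There are at most $(N+1)^T$ experts at scale $T$.

Say that an expert is *missed* in round $i$ if $\langle e_i,p_i\rangle>\max_{p\in\mathcal L_i}\langle e_i,p\rangle$. An expert that has been missed $b$ times so far has weight $(N+1)^b$.

In round $i$, all experts lie in the span of $e_1,\dots,e_{i-1}$, which has dimension less than $N$. For each $T$, the $\varepsilon$-net theorem provides at most $CN^3\log N$ expert positions that meet every open halfspace carrying more than a fraction $N^{-2}$ of the weight at that scale. Let $\mathcal L_i$ be the union of these sets and $\{0\}$. Its size is at most $CN^4$.

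Whatever $e_i$ is, the missed experts lie in an open halfspace disjoint from $\mathcal L_i$. The total weight at scale $T$ therefore grows by a factor of at most $1+N\cdot N^{-2}$ per round. It ends at most $e(N+1)^T<(N+1)^{T+1}$. Hence **no expert at scale $T$ is missed more than $T$ times.**

Fix $q$ and $T$. Consider the trajectory that updates exactly when $\langle e_i,q-p_i\rangle>T^{-1/2}$. Each update decreases $\|p_i-q\|^2$ by more than $1/T$. There are thus at most $T$ updates, and this trajectory is one of the experts. In any round with $a_i(q)>T^{-1/2}$, this expert either updates or is missed. So

$$\#\{i:a_i(q)>T^{-1/2}\}\le2T .$$

For $3\le r\le N$, choose $T$ with $2T<r\le4T$. The $r$-th largest value of $a_i(q)$ is then at most $T^{-1/2}\le2/\sqrt r$. The same bound holds for $r\le2$, since $0\in\mathcal L_i$ gives $a_i(q)\le1$. Summing over $r\le|I|$ completes the proof. ∎

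## C Proof of Theorem 3

**Additional notation.** In this appendix $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product for uniform items. A user is described by $\theta(x)=\mathbb E[y\mid x]\in[-1,1]$. With $g=\psi(\rho Ls_{M,v})$, the risk is $\frac12-\frac12\langle\theta,g\rangle$. We call $\langle\theta,g\rangle$ the *gain*.

It suffices to treat each term of the theorem separately. For each one we construct a possibly random population, and compare the learner's expected gain with that of an *oracle*: a $K$-prototype model chosen with knowledge of the population and of each user.

Put $\xi=\sqrt{D/2}\,(x_l-x_r)$ and $b'=\sqrt2\rho b$, so that $\rho Ls_{0,v}=b'\xi^\top v/\zeta_v$. Let $E^+=\{s_{A,0}:A\text{ symmetric and traceless}\}$ and $E^-=\{s_{0,v}:v\in\mathbb R^D\}$. Then $\dim E^+\ge D^2/2$ and $\dim E^-=D$. We use three facts.

**(a)** Let $g^+$ and $g^-$ be the even and odd parts of $g$ under $x\mapsto-x$. Write $t^+=\rho Ls_{M,0}$ and $t^-=\rho Ls_{0,v}$. The function $\psi$ is odd and $1$-Lipschitz, and $|1-\psi'(z)|\le|z|$. Hence $|g^\pm|\le|t^\pm|$ and $|g^--t^-|\le|t^-|(|t^+|+|t^-|)$. By (1),

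$$\|g^+\|_{L^2}\le2\rho a,\qquad\|g^-\|_{L^2}\le b',\qquad\|g^--t^-\|_{L^1}\le4\rho b'.$$

**(b)** Every $s\in E^\pm$ has the form $p(x_l)-p(x_r)$, where $p$ is a centered homogeneous polynomial of degree at most two. Gaussian hypercontractivity gives $\|p(G)\|_{L^4}\le3\|p(G)\|_{L^2}$. This passes to the sphere because $\|G\|$ and $G/\|G\|$ are independent. By the Paley–Zygmund inequality, every unit $s\in E^\pm$ has $\mathbb E\tanh^2s\ge c_1$, for an absolute $c_1\in(0,1)$. Concavity of $\tanh$ on $[0,\infty)$ then gives

$$\langle\tanh s,\psi(ts)\rangle\ge c_1t\qquad(0\le t\le1).$$

We fix $\rho=c_1/400$.

**(c)** Let $s$ be uniform on the unit sphere of $E^\pm$. For fixed $g$, the map $s\mapsto\langle\tanh s,g\rangle$ is odd and $\|g\|_{L^2}$-Lipschitz. Suppose $\hat g$ has norm at most $R$ and is computed from data having mutual information $I$ with $s$. Spherical concentration and the information inequality give

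$$\mathbb E\langle\tanh s,\hat g\rangle\le CR\sqrt{I/\dim E^\pm}.$$

An answer with $|\theta|\le\gamma$ has KL divergence at most $\gamma^2$ from a fair coin, so it contributes at most $\gamma^2$ to $I$.

### C.1 Part 1

**The metric.** Draw $s=s_{A,0}$ uniformly from the unit sphere of $E^+$, and give every user $\theta=\gamma\tanh s$. By (a) and (c), the learner's gain is at most $C\gamma^2\rho a\sqrt{Nm}/D$.

The oracle takes $Q=0$ and $M=\zeta_MA'/\|A'\|_F$, where $A'=A+\|A\|_{\rm op}I\succeq0$. Then $\rho Ls_{M,0}=ts$ with $t=\rho aD/\|A'\|_F$. By (1), $D/2\le\|A\|_F\le D$, so $t\le1$. The matrix $A$ is a normalized traceless Gaussian symmetric matrix, so $\mathbb E\|A\|_{\rm op}\le C\sqrt D$ and $\mathbb E\|A'\|_F\le CD$. By (b) and Jensen's inequality, the oracle gains at least $c\gamma\rho a$. Take $\gamma=c\min\{1,D/\sqrt{Nm}\}$ with $c$ small.

**The prototypes.** Draw $s_1,\dots,s_K$ independently and uniformly from the unit sphere of $E^-$. A user has a uniformly random type $k$ and $\theta=\gamma\tanh s_k$. By (b), the oracle gains at least $c_1\gamma b'$.

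Condition on all the types, and on every $s_j$ except that of the new user's type $k$. Only $m(1+N_k)$ answers depend on $s_k$, where $N_k$ counts the training users of that type. Since $\mathbb E(1+N_k)\le2N/K$, facts (a) and (c) bound the learner's gain by $C\gamma^2b'\sqrt{Nm/(KD)}$. Take $\gamma=c\min\{1,\sqrt{KD/(Nm)}\}$.

**The few-shot step.** Let $r=\lfloor K/2\rfloor$. A user has $\theta=\gamma h$, with $h$ uniform on $\{\pm\tanh\xi_j:j\le r\}$. The oracle gains at least $c_1\gamma b'$.

The functions $\tanh\xi_j$ are orthogonal and have norm at most one. For $\|g\|_{L^2}\le1$, the numbers $\beta_j=\langle\tanh\xi_j,g\rangle$ therefore satisfy $\sum_j\beta_j^2\le1$. Put $c_2=c_1/6$ and $\lambda=c_2\log(2r)$. Since $\cosh(tz)-1\le t^2(\cosh z-1)$ for $|t|\le1$,

$$\mathbb E_he^{\lambda\langle h,g\rangle}=\frac1r\sum_j\cosh(\lambda\beta_j)\le1+c_2^2 .$$

Take $\gamma=c_2\min\{1,\sqrt{\log(2r)/m}\}$. The training data are independent of the new user's $h$, so $I\le\gamma^2m\le c_2^2\log(2r)$. The information inequality, applied to $g^-/b'$, bounds the learner's gain by $\gamma b'(I+c_2^2)/\lambda\le3c_2\gamma b'$. This is at most half the oracle's gain, and $\log(2r)\ge\frac12\log K$. ∎

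### C.2 Part 2

Let $e_1,\dots,e_D$ now denote the coordinate vectors. For $K=2$, take $\mathcal T=\{e_1,e_2,e_3\}$. For $K\ge3$, take $\mathcal T=\{\pm e_1,\dots,\pm e_{n/2}\}$, with $n$ an even integer in $[5K/4,7K/4]$. In both cases $n=|\mathcal T|$ lies in that interval. The signed coordinate permutations that preserve $\mathcal T$ act transitively on it.

A user of type $e\in\mathcal T$ has $\theta_e=\tanh(e^\top\xi)$. Let $\mu=\mathbb E[\xi_1\tanh\xi_1]\ge c_1$. Let $U_{M,Q}(e)$ be this user's best gain over $w$, divided by $b'\mu$. Rotation invariance and (a) give

$$\Big|U_{M,Q}(e)-\max_ke^\top q_k/\zeta_v\Big|\le4\rho/\mu\le0.01.$$

Let $U_0$ maximize the average of $U_{M,Q}$ over $\mathcal T$, and call this average $\bar U$. We first show that $U_0$ is far from constant.

- Serve $n-K$ disjoint orthogonal pairs of types by their bisectors, and give each of the other $2K-n\ge n/7$ types its own prototype. This shows $\bar U\ge2^{-1/2}+(1-2^{-1/2})/7-0.01\ge2^{-1/2}+0.03$.
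- A vector in the unit ball has inner product above $2^{-1/2}$ with at most one type. So at least $n-K\ge n/5$ types have $U_0\le2^{-1/2}+0.01$.

Thus $h=U_0-\bar U$ has mean square at least $c_3=0.02^2/5$ over $\mathcal T$. Also $|h|\le3$.

Draw a symmetry $\omega$ of $\mathcal T$ uniformly. For $\gamma\le1/3$, give type $e$ probability $(1+\gamma h(\omega^{-1}e))/n$. The oracle rotates the optimal model by $\omega$, and has normalized gain at least $\bar U+\gamma c_3$.

If the learner's model has profile $\widehat U$, its normalized gain is at most $\bar U+\gamma F(\omega,\widehat U)$, where

$$F(\omega,U)=\frac1n\sum_eh(\omega^{-1}e)\,U(e).$$

For fixed $U$, transitivity gives $\mathbb E_\omega F=0$. Reveal the images of the coordinate vectors one at a time. Two choices for the next image can be coupled by a signed transposition, which alters at most four terms of $F$. By the Azuma–Hoeffding lemma, $F$ is sub-Gaussian with variance proxy $C/n$.

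The law of each training user's type has $\chi^2$ divergence at most $9\gamma^2$ from uniform. So the training data have information at most $9N\gamma^2$ about $\omega$, and $\mathbb EF(\omega,\widehat U)\le C\gamma\sqrt{N/K}$. For $\gamma=c\sqrt{K/N}$ with $c$ small, the gap in normalized gain is at least $\gamma c_3/2$. ∎

### C.3 Part 3

Draw $z_1,\dots,z_K$ independently and uniformly from $\mathbb S^{D-1}$. A user has a uniformly random type $k$ and a private standard Gaussian vector $G$. For $\gamma\le1$, set

$$h=\gamma z_k+G/\sqrt D,\qquad\theta=\tanh(h^\top\xi).$$

Since $\psi$ is the identity, the gain of $(M,\zeta_vq)$ is $b'\mu(h)\,h^\top q$, where

$$\mu(h)=\frac{\mathbb E[\xi_1\tanh(\|h\|\xi_1)]}{\|h\|}\in\Big[\frac{c_1}{\max\{1,\|h\|\}},\,1\Big].$$

We measure gains in units of $b'$. The oracle uses the prototypes $\zeta_vz_k$ and gains at least $c_1\gamma/3-D^{-1/2}$.

Let $\mathcal L$ contain zero and the learner's prototypes divided by $\zeta_v$. Put $\epsilon=\sqrt{2\log(2K')/D}$. The new user's $G$ is independent of $\mathcal L$, so the learner's gain is at most

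$$\mathbb E\max_{q\in\mathcal L}h^\top q\le\gamma\,\mathbb E\max_{q\in\mathcal L}z_k^\top q+\epsilon .$$

For a fixed list, $\log\mathbb E\exp(\lambda\max_qz_k^\top q)\le\log(2K')+\lambda^2/(2D)$. Given the types, the training data have information at most $N_k\gamma^2D/2$ about $z_k$, even if every training vector $h$ is revealed. The information inequality gives $\mathbb E\max_qz_k^\top q\le\gamma\sqrt{N/K}+\epsilon$.

With $\gamma=(c_1/6)\sqrt{K/N}$, the gap in gain is at least $c_1\gamma/6-3\epsilon$. This is at least $c_1\gamma/12$ once $D\ge C(N/K)\log(2K')$. ∎

## D Auxiliary Lemmas

The first five facts are standard; see Boucheron et al. (2013) and Wainwright (2019).

1. **Symmetrization and contraction.** For independent observations, the expected one-sided uniform deviation is at most twice the expected Rademacher average. Composing each coordinate with an $L$-Lipschitz function multiplies that average by at most $L$.
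2. **McDiarmid's inequality.** Suppose a function of $n$ independent variables changes by at most $d$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $e^{-2t^2/(nd^2)}$.
3. **Concentration.** After centering, a $1$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $1$. For a uniform point of $\mathbb S^{p-1}$, the proxy is $C/p$.
4. **Dudley's bound.** Consider a class bounded by one, with empirical $L^2$ covering numbers $\mathcal N(\varepsilon)$ on $N$ points. For every $\alpha\in[0,1]$, its Rademacher average is at most $4\alpha+12N^{-1/2}\int_\alpha^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$.
5. **Information inequality (Donsker–Varadhan).** Let $\lambda>0$, and suppose $\log\mathbb E_\omega e^{\lambda F(\omega,g)}\le A$ for every fixed $g$. Then $\mathbb EF(\omega,\hat g)\le(I(\omega;\hat g)+A)/\lambda$. In particular, if $F(\cdot,g)$ is centered and sub-Gaussian with proxy $\tau^2$, then $\mathbb EF(\omega,\hat g)\le\sqrt{2\tau^2I(\omega;\hat g)}$.
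6. **$\varepsilon$-net theorem (Haussler & Welzl, 1987).** Let $\alpha\le1/2$, and take any finitely supported probability measure on a space of dimension less than $d$. Some subset of its support, of size at most $C(d/\alpha)\log(d/\alpha)$, meets every open halfspace of measure greater than $\alpha$.
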